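# Optimal Estimation in Infinite Dimensions with Dependent Data: Sharp Conditions for a Gaussian Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Ploberger derive optimal estimators of an infinite dimensional parameter by approximating the posterior, in total variation, by a Gaussian law. They need a Gaussian product prior with standard deviations $c_k=o(k^{-8})$. We determine the best exponent.

We assume locally uniform bounds on moments and long-run variances of the first three partial derivatives of the log-likelihood, a well-conditioned information matrix, and consistent estimability. The data may be dependent, and the log-likelihood need not be concave. Convergence is in probability, with the parameter drawn from the prior. For $c_k=O(k^{-\beta})$ we prove:

1. If $\beta>1$, the posterior is asymptotically Gaussian. Its centre is the shrunken linearized maximum likelihood estimator plus an explicit correction.
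2. If $\beta>3/2$, the correction can be omitted.
3. Both exponents are best possible for this class of models. For $1<\beta\le3/2$ the penalized maximum likelihood estimator can be the wrong centre.

If the information on the $k$-th coordinate is only of order $k^{-2a}$, the sharp exponents are $1+a$ and $3/2+a$.

## 1. Introduction

Many nonparametric problems amount to estimating a sequence $\theta=(\theta_1,\theta_2,\dots)$. He and Ploberger extend the Hájek–Le Cam theory to such parameters in three steps. They give the $\theta_k$ independent Gaussian priors with variances $c_k^2$. They show that the posterior is nearly Gaussian. They then conclude from Anderson's lemma that its centre is an optimal estimator.

The second step is their Theorem 1. It allows general dependent data, but it requires $k^8c_k\to0$, a condition they expected could be relaxed. The following models illustrate the setting. The first three are theirs.

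- The Gaussian autoregression $y_t=\sum_k\theta_ky_{t-k}+u_t$.
- The regression $y_t=f(x_t)+u_t$ with Gaussian errors, where $\theta$ lists the Fourier coefficients of $f$.
- Density estimation, where $\theta$ lists the Fourier coefficients of the log-density.
- The autoregression $y_t=f(y_{t-1})+u_t$ with periodic $f$ and Student errors. Here the data are dependent and the log-likelihood is not concave.

Sharper results are known under stronger structural assumptions. Let $p$ be the effective dimension. It is about $n^{1/(2\beta)}$ when $c_k=k^{-\beta}$ and the information is well conditioned.

Shang and Cheng (2018) treat i.i.d. exponential family regression with Sobolev order above $1+\sqrt3/2$. Spokoiny and Panov (2019) need $p^3\ll n$, a concave expected log-likelihood, and a stochastic part that is linear in $\theta$.

The strongest general bounds known to us are those of Kasprzak, Giordano and Broderick (2025), Katsevich (2025), and Katsevich and Spokoiny (2025). They bound the error of the Laplace approximation by $p$ times the supremum of an operator norm of the third derivative. To this they add a posterior tail probability, which has to be controlled by convexity or a growth condition. When that operator norm is $O(n^{-1/2})$, they require $p^2\ll n$. Katsevich (2023) shows in finite dimensions that $p^2\ll n$ is in general necessary.

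We reach the range $\beta>1$, which corresponds to $p^2\ll n$, for general dependent data. We use only moments of single partial derivatives, evaluated at the parameter that generates the data. We need no operator norm of the third derivative, no supremum inside an expectation, and no concavity.

No bound on the Laplace approximation can give this result. Under our assumptions that approximation can be false for $1<\beta\le3/2$, although the posterior is Gaussian. On the other hand, the bounds just cited are nonasymptotic. Ours, like that of He and Ploberger, is a limit theorem averaged over the prior.

The main difficulty is to exclude additional modes of the posterior. We follow the posterior along quadratically spaced sample sizes. We show that the probability of losing the true parameter from the main mode at one step is summable over the steps.

Several tools are borrowed:

- Gaussian functional inequalities were applied to the Laplace approximation by Dehaene (2019) and in the papers above.
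- Adding Gaussian side information, and exchanging the true parameter with a posterior draw, are standard devices in statistical physics (see Barbier and Macris 2019). We remove the side information by a merging argument in the spirit of Blackwell and Dubins (1962).
- The exponential test function in Lemma 3 is the usual way to obtain concentration from a Poincaré inequality.
- Our correction is the same contraction of third derivatives that appears in the expansion of the posterior mean in Katsevich (2023). Rosa (2026) uses cutoffs and integration by parts to obtain related corrections for scalar functionals.

## 2. Main Theorems

Let $\Theta\subset\mathbf R^{\mathbf N}$ be a Borel set, and let $\mathfrak F_n$ be generated by the first $n$ observations. Under $P_\theta$, observation $t$ has a positive, jointly measurable conditional density $p_t(\theta)$ given $\mathfrak F_{t-1}$. Put $\ell_t=\log p_t$ and $L_n=\sum_{t\le n}\ell_t$. Further subscripts denote partial derivatives. Define

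$$A_n=-\nabla^2L_n(\theta),\qquad T_n=\nabla^3L_n(\theta),\qquad I_n=\sum_{t\le n}E_\theta\,\nabla\ell_t\nabla\ell_t'.$$

Write $G(m,\Sigma)$ for a Gaussian law. Let $C^{-1}=\operatorname{diag}(c_k^2)$ with $c_k>0$, and let $\gamma=G(0,C^{-1})$. We assume $\gamma(\Theta)>0$ and use the prior $\Pi=\gamma(\cdot\mid\Theta)$. The posterior is $\Pi_n$, and the joint law of parameter and data is $P$. The total variation distance is $\|\cdot\|$.

Fix $a,s\ge0$, and put $B=\operatorname{diag}(k^{-2a})$ and $\|h\|_s^2=\sum k^{2s}h_k^2$. Call a Borel set $S$ *regular* if, for some $M\ge1$, the set

$$S^+=\{\theta+h:\ \theta\in S,\ \|h\|_s<1/M\}$$

lies in $\Theta$ and the following hold at all $\theta\in S^+$, for all indices.

**(A1)** $\ell_t$ is $C^3$ in any finite set of coordinates. For every partial derivative $\partial$ of order one, two or three, $E_\theta[\partial p_t/p_t\mid\mathfrak F_{t-1}]=0$.

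**(A2)** The moments $E_\theta\ell_{t,i}^4$, $E_\theta\ell_{t,ij}^2$ and $E_\theta\ell_{t,ijk}^2$ are at most $M$. A sum of $\ell_{t,ij}$, or of $\ell_{t,ijk}$, over $b$ consecutive values of $t$ has variance at most $Mb$.

**(A3)** $I_n\preceq MnB$ and $C+I_n\succeq M^{-1}(C+nB)$.

**Assumption A.** Countably many regular sets cover $\Pi$-almost all of $\Theta$.

**Assumption B.** Each $\theta_k$ has an estimator that is consistent in $P$-probability.

Assumption A says that the constants are locally uniform. If $\Theta$ is open in $\ell^1$ and (A1)–(A3) hold locally uniformly there, it holds with $s=1$.

For $a=0$, this is a precise form of the conditions of He and Ploberger, with two differences. We require fourth moments of the scores, where they refer to the requirements of the usual limit theorems. We omit their condition (2) on the supremum of the third derivatives.

The four examples satisfy both assumptions with $a=0$ and $s=1$ when $\beta>1$.

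- For regression and density estimation, take a bounded orthonormal basis, and in regression an i.i.d. design with density bounded above and below. The bounds are then immediate on small $\ell^1$-balls.
- In the nonlinear autoregression, $y_t$ modulo the period has a transition density bounded above and below. The derivatives are bounded, so Doeblin's condition gives (A2). The same density bounds give (A3) when $y_0$ is uniform over a period.
- For the linear autoregression, take zero initial values and a lag series without zeros in the closed unit disc. The sums in (A2) are Gaussian quadratic forms of bounded norm and rank $O(b)$. Bounded invertibility of the filter gives $h'I_nh\gtrsim n\sum_{k\le n/2}h_k^2$, and $C$ dominates $n$ on the remaining coordinates.

Assumption B follows in each case from the law of large numbers.

The maximum likelihood estimator $\tilde\theta_n$ need not exist. As in the classical Bernstein–von Mises theorem, we replace it by its linearization, so that $A_n\tilde\theta_n$ becomes

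$$Z_n=A_n\theta+\nabla L_n(\theta).$$

For a matrix $\Sigma$, write $(T\cdot\Sigma)_k=\sum_{i,j}\Sigma_{ij}T_{ijk}$. Put

$$\Sigma_n=(A_n+C)^{-1},\qquad \tau_n=T_n\cdot\Sigma_n,\qquad m_n=\Sigma_n(Z_n+\tau_n).$$

Formally, $\tau_n=-\nabla\log\det(A_n+C)$. Under the conditions below these objects exist with probability tending to one.

**Theorem 1.** *Let Assumptions A and B hold, and let $c_k=O(k^{-\beta})$ with $\beta>s$.*

*(i) If $\beta>1+a$, then $\|\Pi_n-G(m_n,\Sigma_n)\|\to0$ in $P$-probability.*

*(ii) If $\beta>3/2+a$, then also $\|\Pi_n-G(\Sigma_nZ_n,\Sigma_n)\|\to0$ in $P$-probability.*

The proof is in the appendix. For $a=0$, part (i) needs prior draws with slightly more than half a derivative.

The centre $m_n$ depends on $\theta$, but it yields an estimator. Let $\hat\theta_n$ be $m_n$ evaluated at one draw from $\Pi_n$ in place of $\theta$, and put $\hat\theta_n=0$ where this is undefined. Call a loss $\phi:\mathbf R^{\mathbf N}\to[0,1]$ *bowl-shaped* if the sets $\{\phi\le x\}$ are Borel, convex and symmetric.

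**Theorem 2.** *Under the conditions of Theorem 1(i), for all bowl-shaped losses $\phi_n$ and all estimators $\check\theta_n$,*

$$\limsup_n\,\big[E\phi_n(\hat\theta_n-\theta)-E\phi_n(\check\theta_n-\theta)\big]\le0 .$$

*Proof.* The draw and the data have joint law $P$, so Theorem 1 holds with the draw in place of $\theta$. Given the data and the draw, $\theta$ has law $\Pi_n$. This law is therefore within $o_P(1)$ of a Gaussian law centred at $\hat\theta_n$. Anderson's inequality says that a centred Gaussian measure of a symmetric convex set does not increase under translation (Bogachev 1998, §2.8). Apply it to the level sets of $\phi_n$. ∎

The same method gives the conclusion of He and Ploberger for an actual sieve estimator. The exponent is then 3, and their supremum condition is needed in mean square.

**Theorem 3.** *Let Assumption A hold with $a=0$ and $s<3$, and let $c_k=O(k^{-3})$. Suppose that $\Theta$ is open in $\ell^1$, that each $\ell_t$ is $C^3$ there, and that each $\theta$ has an $\ell^1$-ball $O$ around it with $\sup_{t,i,j,l}E_\theta\sup_O\ell_{t,ijl}^2<\infty$.*

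*Let $k=\lfloor n^\alpha\rfloor$ with $1/5<\alpha<5/24$. Let $\tilde\theta_n$ solve the likelihood equations in the first $k$ coordinates, the others being zero, and assume $|\tilde\theta_n-\theta|_2=O_P(\sqrt{k/n})$. Let $\tilde A_n$ be the $k\times k$ observed information at $\tilde\theta_n$, padded with zeros. Then*

$$\big\|\Pi_n-G\big((\tilde A_n+C)^{-1}\tilde A_n\tilde\theta_n,\ (\tilde A_n+C)^{-1}\big)\big\|\to0\quad\text{in }P\text{-probability}.$$

## 3. Sharpness of the Exponents

We say that Gaussian laws $G_n$, which may depend on the data and on an independent randomization, *approximate* $\Pi_n$ if $\|\Pi_n-G_n\|\to0$ in $P$-probability.

**Theorem 4.** *For every $a\ge0$ and $\beta>1/2$ there is a model with i.i.d. observations, $c_k\asymp k^{-\beta}$ and $I_n\asymp nB$, which satisfies Assumption A with $s=\beta-1/2$ and Assumption B, and has the following properties.*

*(i) If $\beta\le1+a$, no Gaussian laws approximate $\Pi_n$.*

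*(ii) If $1+a<\beta\le3/2+a$, the conclusion of Theorem 1(ii) fails. Moreover, no Gaussian laws centred at solutions of the penalized likelihood equations $\nabla L_n(\vartheta)=C\vartheta$ approximate $\Pi_n$.*

*Proof.* Split the coordinates into consecutive blocks of length $2d$, where $d=2^j$ and $j\ge0$. On block $j$ let $c_k=d^{-\beta}$, and write the parameter as $d^{-\beta}(U,V)$ with $U,V\in\mathbf R^d$. Put

$$w=d^{-1/2}\sum_iV_i,\qquad \eta=\tfrac18\min(d^{-1/2},d^{1/2+a-\beta}),\qquad g=1+\eta w,\qquad n_j=\lceil d^{2a+2\beta}\rceil .$$

Block $j$ of an observation is $n_j^{-1/2}(gU,V)$ plus standard normal noise. Let $\Theta$ be the set on which $|U|^2+|V|^2<4d$ in every block. Then $\gamma(\Theta)>0$.

*The assumptions hold.* The mean $F(\theta)$ of an observation $x_t$ lies in $\ell^2$, and $\ell_t=\langle F,x_t\rangle-|F|^2/2$. Where the series diverges we set $\ell_t=0$. This concerns a null set of $x_t$, and it is unaffected by changing finitely many coordinates of $\theta$.

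On $\Theta$ we have $3/4\le g\le5/4$, and the Jacobian of $(U,V)\mapsto(gU,V)$ is within $1/2$ of the identity in operator norm. Hence $I_n\asymp nB$. The second partial derivatives of $F$ have norm at most $\eta d^{\beta-a-1/2}\le1/8$, and the third ones vanish. This gives (A1)–(A3) uniformly on $\Theta$.

A perturbation $h$ moves $(U,V)$ by at most $\sqrt d\,\|h\|_s$. So the sets $\{|U|^2+|V|^2\le(4-1/m)d\text{ for all }j\}$ are regular, and they cover almost all of $\Theta$. Finally, sample means determine $F(\theta)$, and $F(\theta)$ determines $\theta$.

Now take $n=n_j$ and let $j\to\infty$. The blocks are independent. Removing the constraint on block $j$ changes the joint law by $o(1)$ in total variation, so in computing probabilities we may take $U$ and $V$ to be standard normal. The sufficient statistics of the block are

$$X=gU+\text{noise},\qquad X'=V+\text{noise},$$

with standard normal noise.

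(i) Here $\eta=d^{-1/2}/8$. Gaussian conditioning gives

$$U=\frac{gX}{1+g^2}+\frac{Z}{\sqrt{1+g^2}},$$

where $Z$ is standard normal and independent of $w$ and the data. Since $g/(1+g^2)=1/2+O((g-1)^2)$, the first term is within $o_P(1)$ of $X/2$ in Euclidean norm.

Suppose that $G_n$ approximates $\Pi_n$, and let $U_0,w_0$ be the means of $U,w$ under $G_n$. The projection of $U-X/2$ on the direction of $U_0-X/2$ is $O_P(1)$. Under $G_n$ it has median $|U_0-X/2|$. Hence $|U_0-X/2|=O_P(1)$, and

$$\Xi:=\frac{2|U-U_0|^2-d}{\sqrt d}=\xi-\frac w8+o_P(1),\qquad \xi=\frac{|Z|^2-d}{\sqrt d}.$$

Under $G_n$, the pairs $(\Xi,w)$ and $(\Xi,2w_0-w)$ have the same law. Therefore the characteristic functions of $\xi$ and of $\xi-(w-w_0)/4$ have the same limit. The variable $\xi$ is asymptotically normal and independent of $w-w_0$, so $w-w_0\to0$ in probability. This is impossible. Given $U$ and the data, $w$ is normal with variance $1/(2+\eta^2|U|^2)$, and $\eta^2|U|^2=O_P(1)$.

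(ii) Here $\eta d\ge1/8$. Work in the coordinates $(U,V)$. By Lemma 1(b) below, the eigenvalues of block $j$ of $\Sigma_n$ are bounded above and below with probability tending to one. Differentiating $-|X-gU|^2/2$ shows that the component of $\tau_n$ in the direction of $w$ is

$$-2g\eta\operatorname{tr}\Sigma_{UU}-4\eta^2\Sigma_{wU}U.$$

The first term is of order $\eta d$ and the second tends to zero. So $\tau_n'\Sigma_n\tau_n$ stays away from zero, and so does the distance between the two Gaussian laws in Theorem 1. The first of them is close to $\Pi_n$, so the second is not.

Next put $\bar X=d^{-1/2}\sum_iX_i'$. A solution of the penalized equations in $\Theta$ satisfies $\hat U=\hat gX/(1+\hat g^2)$ and

$$2\hat w-\bar X=\frac{\eta\hat g\,|X|^2}{(1+\hat g^2)^2}.$$

Since $|X|^2/d\to2$, the right side exceeds a positive constant with probability tending to one. But $w-\bar X/2$ is $G(0,1/2)$. Hence $\limsup_jP(w\ge\hat w)<1/2$. An approximating Gaussian law centred at this solution would give $\liminf_jP(w\ge\hat w)\ge1/2$. ∎

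## 4. Concluding Remarks

For a well-conditioned information matrix, the exponent 8 can be replaced by any number above 1 if the centre is corrected. It can be replaced by any number above $3/2$ if the shrunken linearized estimator is kept. Theorem 4 shows that these values are optimal for the class of models considered. Particular models may do better.

Some questions remain open. We give no rate of convergence, and we make no statement about a prescribed value of $\theta$. We also do not claim that the exponent 3 in Theorem 3 is optimal for actual sieve estimators.

## 5. References

Barbier, J. and N. Macris (2019): The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields* 174, 1133–1185.

Blackwell, D. and L. Dubins (1962): Merging of opinions with increasing information. *Annals of Mathematical Statistics* 33, 882–886.

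Bogachev, V.I. (1998): *Gaussian Measures*. American Mathematical Society.

Burkholder, D.L., B.J. Davis and R.F. Gundy (1972): Integral inequalities for convex functions of operators on martingales. *Proceedings of the Sixth Berkeley Symposium* 2, 223–240.

Dehaene, G.P. (2019): A deterministic and computable Bernstein–von Mises theorem. arXiv:1904.02505.

He, J. and W. Ploberger: Optimal estimation when the parameter space is of infinite dimension. Manuscript, Washington University in St. Louis.

Kasprzak, M.J., R. Giordano and T. Broderick (2025): How good is your Laplace approximation of the Bayesian posterior? *Journal of Machine Learning Research* 26.

Katsevich, A. (2023): The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262.

Katsevich, A. (2025): Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. *Information and Inference* 14.

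Katsevich, A. and V. Spokoiny (2025): A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.

Rosa, P. (2026): Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Shang, Z. and G. Cheng (2018): Gaussian approximation of general nonparametric posterior distributions. *Information and Inference* 7, 509–529.

Spokoiny, V. and M. Panov (2019): Accuracy of Gaussian approximation in nonparametric Bernstein–von Mises theorem. arXiv:1910.06028.

## 6. Appendix: Proofs of Theorems 1 and 3

### 6.1 Notation and moment bounds

Fix $\epsilon>0$. Finite unions and Borel subsets of regular sets are regular. So there is a regular set $S$, compact in $\mathbf R^{\mathbf N}$, with $\Pi(S)\ge1-\epsilon$. Let $M$ be its constant, put $\kappa=4M$, and fix $0<\delta\le1/(100\kappa)$. The symbol $\lesssim$ hides constants that do not depend on the sample size or on $\theta\in S^+$.

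Put

$$D_n=(C+nB)^{-1}=\operatorname{diag}(d_{n,k}),\qquad r_n=\operatorname{tr}D_n,\qquad k_n=n^{1/(2a+2\beta)}.$$

For vectors, matrices and arrays we use the Hilbert norm

$$|X|_n^2=\sum d_{n,i_1}\cdots d_{n,i_m}X_{i_1\dots i_m}^2,$$

which decreases in $n$. Since $d_{n,k}\le\min(c_k^2,k^{2a}/n)$,

$$r_n\lesssim k_n^{1-2\beta},\qquad n\operatorname{tr}(BD_n)\lesssim k_n,\qquad nr_n^2\lesssim n^{-\rho},\quad\text{where }\rho=\frac{\beta-1-a}{\beta+a}>0.\tag{1}$$

Define the cutoff

$$\zeta(\vartheta)=\min\Big(1,\ M\inf_{\theta\in S}\|\vartheta-\theta\|_s\Big).$$

It is lower semicontinuous, it vanishes on $S$, and $\{\zeta<1\}=S^+$. It is Lipschitz in any finite set of coordinates, and almost everywhere

$$|\nabla\zeta|_n\le M\max_kk^sd_{n,k}^{1/2}\lesssim k_n^{s-\beta}.\tag{2}$$

**Lemma 1.** *Let $\theta\in S^+$ and $t\le n$. Let $\Lambda$ be a sum of $\ell_u$ over $b$ consecutive indices $u\le n$. Then, with derivatives taken at $\theta$:*

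*(a) $|E_\theta T_t|_n^2\lesssim nr_n^2$ and $E_\theta|T_t-E_\theta T_t|_n^2\lesssim nr_n^3$.*

*(b) $E_\theta\max_{t\le n}|A_t-I_t|_n^2\lesssim nr_n^2\log^2(2n)$.*

*(c) $|E_\theta\nabla^2\Lambda|_n\lesssim br_n$ and $E_\theta|\nabla^2\Lambda-E_\theta\nabla^2\Lambda|_n^2\lesssim br_n^2$.*

*(d) $P_\theta(|\nabla\Lambda|_n>\delta/2)\lesssim(br_n)^q+br_n^2$ for each fixed integer $q\ge2$.*

*Proof.* Part (c) and the second bound in (a) follow from (A2).

For (b), note that $E_\theta A_t=I_t$ by (A1). Write $\{1,\dots,t\}$ as a union of $O(\log 2n)$ dyadic intervals and apply Cauchy–Schwarz. Then sum the variance bound in (c) over all dyadic intervals.

For the first bound in (a), use $I_n\preceq MD_n^{-1}$. By Cauchy–Schwarz and duality, any square integrable variables $X_u$ satisfy

$$\sum_kd_{n,k}\Big(\sum_{u\le n}E_\theta X_u\ell_{u,k}\Big)^2\le M\sum_{u\le n}E_\theta X_u^2 .\tag{3}$$

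By (A1),

$$-E_\theta\ell_{u,ijk}=E_\theta\big[(\ell_{u,ij}+\ell_{u,i}\ell_{u,j})\ell_{u,k}+\ell_{u,ik}\ell_{u,j}+\ell_{u,jk}\ell_{u,i}\big].\tag{4}$$

For each of the three terms, apply (3) to the index of the last factor. Summing over the other two indices gives the factor $r_n^2$.

For (d), let $V=\sum_u|\nabla\ell_u|_n^2$. The variables $\ell_{u,k}^2+\ell_{u,kk}$ are martingale differences, so (A2) gives $\operatorname{Var}\sum_u\ell_{u,k}^2\lesssim b$. Hence $E_\theta V\lesssim br_n$ and $\operatorname{Var}V\lesssim br_n^2$.

Let $\psi(x)=x^{2q}$ on $[0,1]$, continued along its tangent for $x>1$. Then $\psi$ is convex, $\psi(2x)\lesssim\psi(x)$, and $\psi(x)\lesssim\min(x^{2q},x^4)$. For convex $\psi$ with this doubling property, the inequality of Burkholder, Davis and Gundy (1972) states that real martingale differences $e_u$ satisfy

$$E\psi\Big(\Big|\sum e_u\Big|\Big)\lesssim E\psi\Big(\big(\textstyle\sum e_u^2\big)^{1/2}\Big).$$

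Apply it to $e_u=z'\nabla\ell_u$ for fixed $z\in\ell^1$, and average over $z\sim G(0,D_n)$. Jensen's inequality on the left and Gaussian moments on the right give

$$E_\theta\psi\big(\sqrt{2/\pi}\,|\nabla\Lambda|_n\big)\lesssim E_\theta\min(V^q,V^2)\lesssim(E_\theta V)^q+\operatorname{Var}V .$$

The last step separates the cases $V\le2E_\theta V$ and $V>2E_\theta V$. Markov's inequality completes the proof. ∎

We can now explain the objects in Theorem 1. The operator $D_n^{1/2}(A_n+C)D_n^{1/2}$ is a Hilbert–Schmidt perturbation of the identity. By (A3) and Lemma 1(b), it is positive with bounded inverse, with probability tending to one on $\{\theta\in S\}$. Since also $\theta\in\ell^1$ almost surely, (A2) shows that the series defining $Z_n$ and $\tau_n$ converge and have finite norm $|\cdot|_n$.

### 6.2 Gaussian inequalities

In this subsection and the next, $D$ is one of the matrices $D_n$, and $|\cdot|$ is its norm. Let $\gamma_0$ be a product of nondegenerate normal laws. Let $Q$ be a polynomial of degree at most two in finitely many coordinates.

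Call $Q$ *admissible* if the measure $G_Q\propto e^Q\gamma_0$ is Gaussian with precision $J\succeq\kappa^{-1}D^{-1}$. Write $G=G_Q=G(m,\Sigma)$. We write $Gf$ for an integral and $\|\cdot\|_G$ for the norm of $L^2(G)$.

Call a function *Sobolev* if, for every $k$ and almost every value of the later coordinates, it lies in $W^{1,2}_{\rm loc}(\mathbf R^k)$.

**Lemma 2.** *Let $Q$ be admissible. For a square integrable Sobolev function $f$, real or Hilbert valued,*

$$\|f-Gf\|_G^2\le\kappa\|\nabla f\|_G^2.\tag{5}$$

*For a square integrable Sobolev vector field $F$, provided the series converge almost everywhere,*

$$\Big\|\sum_jF_j(\vartheta_j-m_j)-\sum_{i,j}\Sigma_{ij}\partial_iF_j\Big\|_G\le\sqrt\kappa\,\|F\|_G+\kappa\|\nabla F\|_G.\tag{6}$$

*If a second Gaussian law has mean $m'$ and precision $J'\succeq\kappa^{-1}D^{-1}$, then*

$$\|G-G(m',J'^{-1})\|\le\kappa|J-J'|+\sqrt\kappa\,|J'(m-m')|.\tag{7}$$

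*Proof.* In finite dimensions, (5) is the Gaussian Poincaré inequality and (6) is the standard $L^2$ bound for the Gaussian divergence (Bogachev 1998, Chapter 5). Apply them conditionally on the coordinates after the $k$-th, and let $k\to\infty$. For (5), use the reverse martingale theorem and the zero-one law. For (6), use Fatou's lemma. Inequality (7) follows from Pinsker's inequality, changing first the covariance and then the mean. ∎

### 6.3 Improving a quadratic approximation

Let $\mu\propto1_\Theta e^L\gamma_0$ be a probability measure, where $L$ is $C^3$ in any finite set of coordinates on $S^+$. Suppose that $|\nabla L|$, $|\nabla^2L|$ and a function $W\ge0$ are $\mu$-square integrable on $S^+$. Suppose also that, for a number $K$,

$$K|\nabla^3L|+|\nabla\zeta|\le1/K+W\quad\text{on }S^+.\tag{8}$$

Set $W=0$ outside $S^+$, and put $\omega=K^2\mu W^2$. Given $Q$, define on $S^+$

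$$R=L-Q,\qquad H=\nabla^2R,\qquad \Psi_Q=|\nabla R|+K|H|,\qquad U=S\cap\{\Psi_Q\le3\delta\}.$$

Let $\mathcal Q$ be the countable set of polynomials $Q$ as above with rational coefficients.

**Lemma 3.** *There is $K_0=K_0(\kappa,\delta)$ with the following property. If $K\ge K_0$, $Q$ is admissible, $\mu(U)\ge1/2$ and $\omega\le1$, then:*

*(a) $\|\mu-G\|^2\le1-\mu(U)+9\kappa\delta^2$.*

*(b) $\mu\big[1_U|H(\vartheta-m)-\nabla^3L\cdot\Sigma|^2\big]\le\kappa^2/K^2$, provided these series converge almost everywhere on $S^+$.*

*(c) Some $q\in\mathcal Q$ satisfies*

$$\mu\big(U\cap\{\Psi_{Q+q}>\delta\}\big)\le8e^{-\delta K/(16\sqrt\kappa)}+8\omega.\tag{9}$$

Note that (9) holds trivially, with $q=0$, when $\omega>1$.

*Proof.* Let $u=(d\mu/dG)^{1/2}$. On $\Theta$ it is proportional to $e^{R/2}$. Put $\Phi=\Psi_Q+\zeta$ on $S^+$ and $\Phi=1$ elsewhere. On $\{\Phi<4\delta\}$, (8) gives

$$|\nabla u|\le2\delta u,\qquad |H|\le4\delta/K,\qquad |\nabla\Phi|\le2/K+W.$$

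On almost every finite dimensional slice, $\mu$ has a positive continuous density on the open set $\{\zeta<1\}$. Hence $\nabla R$ and $H$ are locally $W^{1,2}$ there. The test functions below vanish where $\zeta\ge4\delta$, so they are Sobolev.

(a) Put $f=u\min\{1,(4\delta-\Phi)_+/\delta\}$. Then $f\le u$, with equality on $U$, and

$$|\nabla f|\le2\delta f+\delta^{-1}u\,(2/K+W)1_{\{\Phi<4\delta\}}.\tag{10}$$

Since $\mu W^2\le K^{-2}$, we get $\|\nabla f\|_G\le2\delta+3/(\delta K)\le3\delta$. By (5), the variance of $f$ is at most $9\kappa\delta^2$. Hence $(Gf)^2\ge\mu(U)-9\kappa\delta^2$. Part (a) follows from $\|\mu-G\|^2\le1-(Gu)^2$.

As $9\kappa\delta^2\le10^{-3}$, we also have $Gf\ge0.7$. Chebyshev's inequality gives

$$G(f\ge1/2)\ge3/4.\tag{11}$$

(b) The expression in (6) for the $k$-th row of $fH$ is the $k$-th coordinate of

$$f\,[H(\vartheta-m)-\nabla^3L\cdot\Sigma]-H\Sigma\nabla f.$$

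Square (6) and sum over $k$ with the weights of $D$. We have $|H\Sigma\nabla f|\le\kappa|H||\nabla f|$, and $\|f\nabla^3L\|_G\le2/K^2$ by (8). Therefore

$$\big\|f[H(\vartheta-m)-\nabla^3L\cdot\Sigma]\big\|_G\le\frac{4\delta\sqrt\kappa}K+\kappa\Big(\frac2{K^2}+\frac{24\delta^2}K\Big)\le\frac\kappa K .$$

(c) We first choose $q$. Let $F=(\nabla R,KH)$. On $\{\Phi<4\delta\}$ we have $|F|\le4\delta$ and $|\nabla F|\le2/K+W$. Put

$$\bar F=(\bar v,K\bar H)=G(fF)/Gf,$$

so that $|\bar F|\le4\delta$. The function $f(F-\bar F)$ has mean zero. By (5) and (10), its norm $x$ in $L^2(G)$ satisfies $x\le\sqrt\kappa\,(2\delta x+27/K)$. Hence $x\le28\sqrt\kappa/K$.

Choose $q\in\mathcal Q$, first its quadratic part and then its linear part, so that

$$|\nabla q(m)-\bar v|+K|\nabla^2q-\bar H|\le1/K.$$

Then $|\nabla^2q|\le1/(2K)$, and

$$\Psi_{Q+q}\le2|F-\bar F|+1/K+|\nabla^2q\,(\vartheta-m)| .$$

The last term has norm at most $\sqrt\kappa/K$ in $L^2(G)$. By (11) and the bound on $x$, for large $K$,

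$$G\big(S^+\cap\{\Psi_{Q+q}\le\delta/2\}\big)\ge1/2.\tag{12}$$

We now bound the exceptional set. Put $\lambda=K/(16\sqrt\kappa)$ and

$$g=\min\{(\Psi_{Q+q}-\delta/2)_+,\ (4\delta-\Phi)_+,\ \delta/2\},\qquad h=(e^{\lambda g}-1)u,$$

with $g=0$ outside $S^+$. On $\{\Phi<4\delta\}$,

$$|\nabla\Psi_{Q+q}|\le|H|+|\nabla^2q|+K|\nabla^3L|\le2/K+W.$$

So $|\nabla g|\le2/K+W$, and

$$|\nabla h|\le2\delta h+\frac{2\lambda}K(h+u)+\lambda e^{\lambda\delta/2}uW .$$

By (12), $h$ vanishes on a set of $G$-measure at least $1/2$. Thus $(Gh)^2\le\|h\|_G^2/2$, and (5) gives $\|h\|_G\le\sqrt{2\kappa}\,\|\nabla h\|_G$. Since $\sqrt{2\kappa}\,(2\delta+2\lambda/K)<1/2$, the terms in $h$ can be absorbed:

$$\|h\|_G\le1+e^{\lambda\delta/2}\sqrt\omega .$$

On $U\cap\{\Psi_{Q+q}>\delta\}$ we have $g=\delta/2$. For large $K$ this gives $h\ge e^{\lambda\delta/2}u/2$ there, and (9) follows. ∎

### 6.4 Following the posterior

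Fix a large integer $j_0$ and put $N=j_0^2$. We give the statistician the additional observations

$$Y_k=\theta_k+k^aN^{-1/2}\xi_k,$$

where the $\xi_k$ are standard normal and independent of everything else. Let $\gamma_0$ be the product Gaussian law with precision $C+NB$ and mean $(C+NB)^{-1}NBY$.

Given $n$, let $j_1$ be the least integer with $j_1^2\ge N+n$. For $j_0\le j\le j_1$ put

$$t_j=\min(j^2-N,n),\qquad \mathfrak G_j=\sigma(Y,\mathfrak F_{t_j}).$$

Then $t_j-t_{j-1}\le2j$ and $j^2/2\le N+t_j\le j^2$. The law of $\theta$ given $\mathfrak G_j$ is $\mu_j\propto1_\Theta e^{L_{t_j}}\gamma_0$.

At stage $j$ we use the notation of §6.3 with

$$L=L_{t_j},\qquad D=D_{j^2},\qquad K=K_j=\log^2j,\qquad W(\vartheta)=K_j\big|\nabla^3L(\vartheta)-E_\vartheta\nabla^3L(\vartheta)\big|,$$

and we write $\Psi_{j,Q}$ and $\omega_j$. By (1), $r_{j^2}\lesssim j^{-1-\rho}$. By (2) and Lemma 1(a), condition (8) holds when $j_0$ is large. The integrability conditions hold almost surely by (A2). Since $\mu_j$ is the conditional law of $\theta$,

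$$E\omega_j=K_j^2\,E\,W(\theta)^2\lesssim j^{-1-3\rho}\log^8j.\tag{13}$$

This bound is summable in $j$. The mean of the third derivative satisfies only a weaker bound, but it is deterministic and has been absorbed in the term $1/K$ of (8).

**The polynomials.** We define $\mathfrak G_j$-measurable polynomials $Q_j\in\mathcal Q$, starting from $Q_{j_0}=0$. Put

$$U_j=S\cap\{\Psi_{j,Q_{j-1}}\le3\delta\}.$$

Let $\Omega_j\in\mathfrak G_j$ be the event that $Q_{j-1}$ is admissible at stage $j$ and $\mu_j(U_j)\ge1/2$. On $\Omega_j$, put $Q_j=Q_{j-1}+q$, where $q$ is the first element of $\mathcal Q$ that satisfies (9). Otherwise put $Q_j=Q_{j-1}$.

By (9) and (13), the events

$$\mathcal B_j=\Omega_j\cap\{\theta\in U_j,\ \Psi_{j,Q_j}(\theta)>\delta\}$$

have probabilities bounded by the terms of a convergent series that does not depend on $n$ or $j_0$.

**The good event.** Put $\Lambda_j=L_{t_j}-L_{t_{j-1}}$. Let $\mathcal E$ be the event that $\theta\in S$ and that, for all $j_0<j\le j_1$, the event $\mathcal B_j$ does not occur and

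$$|\nabla\Lambda_j(\theta)|_{j^2}+K_j|\nabla^2\Lambda_j(\theta)|_{j^2}\le\delta,\qquad |A_{t_j}-I_{t_j}|_{j^2}\le\delta.\tag{14}$$

Let $\theta\in S$. By Lemma 1(c), and Lemma 1(d) with $q\ge2/\rho$, the first inequality fails with probability $\lesssim j^{-2}+j^{-1-2\rho}\log^4j$. By Lemma 1(b), the second fails for some $j$ with $2^i\le j^2<2^{i+1}$ with probability $\lesssim i^22^{-i\rho}$. We can therefore fix $j_0$ so large that $P(\mathcal E)\ge1-2\epsilon$ for all $n$.

Put

$$\Gamma_j=\{P(\mathcal E\mid\mathfrak G_i)\ge1/2\text{ for }j_0\le i\le j\}\in\mathfrak G_j.$$

Doob's maximal inequality gives $P(\mathcal E\cap\Gamma_{j_1})\ge1-6\epsilon$.

**The induction.** We claim that, almost surely on $\mathcal E\cap\Gamma_j$, we have $\Psi_{j,Q_j}(\theta)\le\delta$. We also claim that, for $j>j_0$, the event $\Omega_j$ occurs there and $\theta\in U_j$.

For $j=j_0$ the claim holds because $L_0=Q_{j_0}=0$. Suppose it holds for $j-1$. On $\mathcal E\cap\Gamma_{j-1}$, the monotonicity of the norms and (14) give

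$$\Psi_{j,Q_{j-1}}(\theta)\le(K_j/K_{j-1})\delta+\delta\le3\delta.$$

So $\theta\in U_j$. On the same event, the precision associated with $Q_{j-1}$ is

$$C+NB-\nabla^2Q_{j-1}=(C+NB+I_{t_j})+(A_{t_j}-I_{t_j})+H(\theta).$$

By (A3) and (14), this is at least $\big(\frac1{2M}-4\delta\big)D^{-1}\succeq\kappa^{-1}D^{-1}$. So $Q_{j-1}$ is admissible.

The event $\Gamma_{j-1}$ belongs to $\mathfrak G_j$. Hence, on $\Gamma_j$,

$$\mu_j(U_j)\ge P(\mathcal E\mid\mathfrak G_j)\ge1/2.$$

Thus $\Omega_j$ occurs on $\mathcal E\cap\Gamma_j$. Since $\mathcal B_j$ does not occur there, $\Psi_{j,Q_j}(\theta)\le\delta$. This proves the claim.

### 6.5 Proof of Theorem 1(i)

Let $n\to\infty$ with $N$ fixed. We work at stage $j_1$, where $t_{j_1}=n$, with $Q=Q_{j_1-1}$, and we drop the index. For large $n$ we have $D\preceq D_n\preceq2D$.

Put $\Omega=\Omega_{j_1}\cap\{\omega\le1\}$. By the claim and (13), $P(\Omega\cap\{\theta\in U\})\ge1-7\epsilon$ for large $n$. Lemma 3(a) gives

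$$E\big[\|\mu-G\|\,1_\Omega\big]\le(7\epsilon+9\kappa\delta^2)^{1/2}.\tag{15}$$

**Removing the side information.** Given $\mathfrak F_n$, let $\theta'$ be an independent draw from $\Pi_n$, and generate $Y'$ from $\theta'$ as $Y$ is generated from $\theta$. Then $E\|\mu-\Pi_n\|$ is the total variation distance between the laws of $(\text{data},\theta,Y)$ and $(\text{data},\theta,Y')$. Hence

$$E\|\mu-\Pi_n\|\le\sqrt N\,E|\theta-\theta'|_2\to0.\tag{16}$$

Indeed, $E|\theta-\theta'|_2^2=2E|\theta-E[\theta\mid\mathfrak F_n]|_2^2$. This tends to zero by Assumption B and martingale convergence in $\ell^2$.

**Identifying $G$.** All statements in this paragraph refer to the event $\Omega\cap\{\theta\in U\}$. With probability tending to one on this event, $J_n=A_n+C\succeq\kappa^{-1}D^{-1}$. The precision $J$ of $G$ satisfies $J-J_n=NB+H(\theta)$, so

$$|J-J_n|\le Nr_n+3\delta/K\to0.\tag{17}$$

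The mean of $G$ satisfies $Cm=NB(Y-m)+\nabla Q(m)$. Since $Q$ is quadratic, substitution gives

$$J_n(m_n-m)=\nabla R(\theta)-\big[H(\theta)(\theta-m)-T_n\cdot\Sigma\big]+T_n\cdot(\Sigma_n-\Sigma)-NB(Y-m).\tag{18}$$

The series converge almost surely. This follows from (A2), because $\sum c_k<\infty$ and $m$ agrees with the mean of $\gamma_0$ outside finitely many coordinates. We bound the four terms in turn.

The first has norm at most $3\delta$. The second is $o_P(1)$ by Lemma 3(b). The third has norm at most $\kappa^2|J-J_n||T_n|$, which is $o_P(1)$ by (17) and Lemma 1(a).

For the fourth, $E|NBY|^2=O(r_n)$ and $|NBm|\le Nn^{-1/2}|m|_2$. It remains to bound $|m|_2$. Lemma 3(a) gives $\|\mu-G\|\le0.71$, and $G(|\vartheta-m|_2>1)\le\kappa r_n$. Hence $\mu(|\vartheta-m|_2\le1)\ge1/4$ for large $n$. Therefore

$$|m|_2\le1+2(\mu|\vartheta|_2^2)^{1/2}=O_P(1),$$

and the fourth term is $o_P(1)$.

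**Conclusion.** By (7), (17) and (18), we have $\|G-G(m_n,\Sigma_n)\|\le3\sqrt\kappa\,\delta+o_P(1)$ on $\Omega\cap\{\theta\in U\}$. Count the distance as 1 where it is undefined. Together with (15) and (16), this gives

$$\limsup_nE\|\Pi_n-G(m_n,\Sigma_n)\|\le7\epsilon+(7\epsilon+9\kappa\delta^2)^{1/2}+3\sqrt\kappa\,\delta .$$

The left side does not involve $N$, and $\kappa$ does not depend on $\delta$. Let $\delta\to0$ and then $\epsilon\to0$. ∎

### 6.6 Proof of Theorem 1(ii)

By (7) it suffices to show that $|\tau_n|_n\to0$ in probability on $\{\theta\in S\}$. Put $\bar\Sigma=(C+I_n)^{-1}$. With probability tending to one,

$$|\tau_n-T_n\cdot\bar\Sigma|_n\lesssim|A_n-I_n|_n|T_n|_n,$$

and the right side is $o_P(1)$ by Lemma 1.

The operator $X=D_n^{1/2}(I_n-nB)D_n^{1/2}$ is a difference of two positive operators. Their norms are bounded, and their traces are $O(k_n)$ by (1). So $X$ has Hilbert–Schmidt norm $O(\sqrt{k_n})$. The same holds for

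$$D_n^{-1/2}\bar\Sigma D_n^{-1/2}-1=-(1+X)^{-1}X.$$

By Cauchy–Schwarz, $\sum_{i,j}|\bar\Sigma_{ij}|\lesssim r_n\sqrt{k_n}$. Then (A2) gives

$$E_\theta\big|(T_n-E_\theta T_n)\cdot\bar\Sigma\big|_n^2\lesssim nr_n^3k_n .$$

For the mean we use (4). To its first term apply (3) with $X_u=\sum_{i,j}\bar\Sigma_{ij}(\ell_{u,ij}+\ell_{u,i}\ell_{u,j})$. The resulting squared norm is $O(nr_n^2k_n)$. For the other two terms, use $\bar\Sigma\preceq MD_n$:

$$\Big(\sum_uE_\theta\,\nabla\ell_{u,k}'\,\bar\Sigma\,\nabla\ell_u\Big)^2\le M^2\sum_uE_\theta|\nabla\ell_{u,k}|_n^2\cdot\operatorname{tr}(D_nI_n)\lesssim nr_nk_n.$$

Sum over $k$ with the weights $d_{n,k}$. Altogether,

$$E_\theta|T_n\cdot\bar\Sigma|_n^2\lesssim nr_n^2k_n\lesssim k_n^{3+2a-2\beta}\to0 .\qquad∎$$

### 6.7 Proof of Theorem 3

Here $r_n\lesssim n^{-5/6}$. We apply Lemma 3(a) with $\gamma_0=\gamma$, $\mu=\Pi_n$, $D=D_n$, $K=\log^2n$, the function $W$ of §6.4, and

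$$Q(\vartheta)=-\tfrac12(\vartheta-\tilde\theta_n)'\tilde A_n(\vartheta-\tilde\theta_n).$$

Then $G_Q$ is the Gaussian law in the theorem. We show that $\Psi_Q(\theta)\to0$ in probability on $\{\theta\in S\}$.

Let $P_k$ be the projection on the first $k$ coordinates. Put $\Delta=\tilde\theta_n-\theta$ and $v_i=\min(1,k^2/i^2)$. Then $\sum v_i\le2k$ and $\sum\Delta_i^2/v_i=O_P(k/n)$. In particular, $|\Delta|_1\to0$ in probability.

The variables $M_{ijl}=\sum_{t\le n}\sup_O|\ell_{t,ijl}|$ have second moments $O(n^2)$ under $P_\theta$. By Cauchy–Schwarz with the weights $v_i$,

$$\Big|\Big(\sum_{i,j}M_{ijl}|\Delta_i\Delta_j|\Big)_l\Big|_n=O_P(k^2\sqrt{r_n}),\qquad |\nabla^2L_n(\tilde\theta_n)+A_n|_n=O_P(kr_n\sqrt n).$$

Expanding the likelihood equations around $\theta$ now gives

$$\nabla R(\theta)=(1-P_k)\nabla L_n(\theta)-P_kA_n(1-P_k)\theta+e,\qquad |e|_n=O_P(k^2\sqrt{r_n}),$$

$$|H(\theta)|_n\le|A_n-I_n|_n+|I_n-P_kI_nP_k|_n+O_P(kr_n\sqrt n).$$

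By (A3), the squared norms of $(1-P_k)\nabla L_n(\theta)$, of $I_n(1-P_k)\theta$ and of $I_n-P_kI_nP_k$ are all $O_P(nk^{-5})$. By (A2), the squared norm of $(A_n-I_n)(1-P_k)\theta$ is $O_P(nr_nk^{-4})$, and that of $A_n-I_n$ is $O_P(nr_n^2)$.

For $1/5<\alpha<5/24$, every one of these bounds is a negative power of $n$. Hence $\Psi_Q(\theta)\to0$ in probability on $\{\theta\in S\}$.

It follows that $E\,\Pi_n(U)\to\Pi(S)\ge1-\epsilon$. As in §6.4, $Q$ is admissible with probability at least $1-\epsilon-o(1)$, and $E\omega\to0$. Apply Lemma 3(a), and let $\delta\to0$ and then $\epsilon\to0$. ∎
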